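# A Short Proof of the 1/e Guarantee for Data-Driven Sequential Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted sequential search when the distribution of values is unknown. Brown and Uru determined the best policy that explores a fixed number of alternatives, and showed that it earns at least $1/e$ of the reward of an informed searcher under every distribution. We give a short proof of their theorem, including the exact maximin ratio for every discount factor. The central step is one application of Jensen's inequality, which replaces both their reduction to two-point distributions and their optimization over those distributions. In a separate argument, we show that no dynamic policy has a better guarantee.

## 1 Introduction

We revisit the search problem of Weitzman (1979) in the data-driven form studied by Brown and Uru (2025a). A decision maker (DM) observes independent draws from an unknown distribution, and her reward is discounted with every draw. Her performance is measured against *Pandora's rule*, the optimal policy when the distribution is known. Theorem 1 of Brown and Uru (2025a), their main result for arbitrary distributions, concerns *static* policies, which fix the number of draws in advance. It identifies the best static policy, computes its competitive ratio, and bounds that ratio below by $1/e$.

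Their argument solves nature's problem in two stages. It first rearranges probability mass to pass from an arbitrary distribution to one that takes a single positive value with probability $\sigma$ and is otherwise zero. It then shows that the resulting ratio for $n$ draws and discount factor $\delta$,

$$\frac{\delta^{n-1}\,(1-(1-\sigma)^n)\,(1-\delta(1-\sigma))}{\sigma},$$

is smallest at $\sigma=1$ or as $\sigma\to0$. We rely here on the authors' own outline. We have not consulted the full manuscript (Brown and Uru 2025b) or the related dissertation (Uru 2026), and we know of no other proof.

Our proof needs neither stage. In suitable units, the equation for Pandora's reward implies that each draw raises the expected best value by at least $1-\delta$, up to a cap of $1$. This holds for every distribution, and it is already the sharp bound. The whole proof is in Section 3. Section 4, which that proof does not use, extends the optimality statement from static policies to all policies. We do not treat the restricted classes of distributions that Brown and Uru also study.

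The theorem and the extremal distributions in Section 3 are due to Brown and Uru. Two-point worst cases appear earlier in Schlag and Zapechelnyuk (2021), under a criterion that evaluates a policy after every history. Our Jensen step is the familiar comparison of an expected maximum with the recursion for stopping without recall (Moser 1956). What we add is the observation that this step and Pandora's equation together solve nature's problem exactly. Section 4 adapts a method of Correa et al. (2019).

## 2 Model

The alternatives have independent values $\tilde v_1,\tilde v_2,\dots$ with common distribution $F$, and $\tilde v$ denotes a generic value. The class $\mathcal F_{\rm arb}$ consists of all distributions on $[0,\infty)$ with finite, positive mean. These conditions on the mean are needed for the ratios below to be defined. We fix $\delta\in(0,1)$ and write $M_n:=\max\{\tilde v_1,\dots,\tilde v_n\}$, with $M_0:=0$.

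If the DM stops after $n$ explorations, she receives $\delta^nM_n$. If she never stops, she receives nothing. A feasible policy $\pi\in\Pi$ assigns a stopping probability to each history of observed values, without knowledge of $F$. Its expected reward is $V^\pi_{F,\delta}$. The static policy $\pi_n$ stops after exactly $n\ge1$ explorations, so $V^{\pi_n}_{F,\delta}=\delta^n\,\mathbb E[M_n]$.

The *Pandora benchmark* $V^*_{F,\delta}$ is the solution of

$$V=\delta\,\mathbb E[\max\{V,\tilde v\}]. \tag{1}$$

The right side is a contraction in $V$, so there is exactly one solution, and it is at least $\delta\,\mathbb E[\tilde v]>0$. The *competitive ratio* of a policy is

$$R(\pi):=\inf_{F\in\mathcal F_{\rm arb}}\frac{V^\pi_{F,\delta}}{V^*_{F,\delta}}.$$

Brown and Uru write this as a minimum, which they allow to be reached in a limit.

## 3 Maximin Ratio for Static Policies

We begin with nature's problem against a given static policy.

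**Proposition 1** *For every $\delta\in(0,1)$ and $n\ge1$,*

$$R(\pi_n)=\delta^{n-1}\min\{1,\;n(1-\delta)\}.$$

*Proof.* Multiplying all values by a positive constant does not change the performance ratio, so we may assume that $V^*_{F,\delta}=\delta$. By (1), this is equivalent to

$$\mathbb E[\max\{\delta,\tilde v\}]=1. \tag{2}$$

The performance ratio of $\pi_n$ is then $\delta^{n-1}m_n$, where $m_n:=\mathbb E[M_n]$. For every $k\ge0$,

$$m_{k+1}=\mathbb E[\max\{M_k,\tilde v_{k+1}\}]\;\ge\;\mathbb E[\max\{m_k,\tilde v\}]\;\ge\;\min\{1,\;m_k+1-\delta\}. \tag{3}$$

The first inequality is Jensen's, applied to $M_k$, which is independent of $\tilde v_{k+1}$. The second follows from (2), because replacing $\delta$ by $m_k$ lowers $\max\{\delta,\tilde v\}$ by at most $\max\{0,\delta-m_k\}$. Iterating (3) from $m_0=0$ gives $m_n\ge\min\{1,n(1-\delta)\}$.

To see that this bound is sharp, let $\tilde v$ equal $\delta+(1-\delta)/\sigma$ with probability $\sigma\in(0,1]$ and $0$ otherwise. This distribution satisfies (2). For $\sigma=1$ we get $m_n=1$. For any $\sigma$ we have $m_n\le n\,\mathbb E[\tilde v]=n(1-\delta+\delta\sigma)$, which tends to $n(1-\delta)$ as $\sigma\to0$. $\square$

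It remains to choose the number of explorations. Let $N:=\lfloor1/(1-\delta)\rfloor$, which is the number that Brown and Uru call $n_{\rm arb}$.

**Theorem 1 (Brown and Uru 2025a)** *For every $\delta\in(0,1)$,*

$$\max_{n\ge1}R(\pi_n)=R(\pi_N)=\delta^{N-1}(1-\delta)N\;\ge\;\delta^{\frac{\delta}{1-\delta}}\;\ge\;\frac1e.$$

*Proof.* Let $a_n:=\delta^{n-1}(1-\delta)n$. By Proposition 1, $R(\pi_n)\le a_n$, with equality for $n\le N$. For $n\ge2$, the inequality $a_n\ge a_{n-1}$ is equivalent to $n\delta\ge n-1$, that is, to $n\le N$. Hence $a_n$ is largest at $n=N$, which proves both equalities.

Next, let $\theta:=1/(1-\delta)-N\in[0,1)$. The weighted arithmetic-geometric mean inequality gives $(1-\delta)N=(1-\theta)+\theta\delta\ge\delta^\theta$. Therefore

$$a_N\ge\delta^{N-1+\theta}=\delta^{\frac{\delta}{1-\delta}}\ge\frac1e,$$

where the last step is $\log(1/\delta)\le1/\delta-1$. $\square$

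The sharp examples in Proposition 1 are two-point distributions with $\sigma=1$ or $\sigma\to0$. The conclusions of both stages of the original argument therefore follow as by-products.

## 4 Maximin Ratio for All Feasible Policies

We now turn to performance limits. Brown and Uru (2025a) report that randomizing among static policies does not improve on Theorem 1. For general policies they give the upper bound $1/(1+\delta)$, which leaves a gap between $1/e$ and $1/2$ as $\delta\to1$. We show that the value in Theorem 1 is the exact limit.

We follow the approach that Correa et al. (2019) used for prophet inequalities with an unknown distribution. Nature finds an infinite set of values that the policy treats almost alike, and hides one rare, very large value among them. The set comes from the theorem of Ramsey (1930): *if the $n$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all of its $n$-element subsets in one color.*

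**Proposition 2** *For every $\delta\in(0,1)$ and $\pi\in\Pi$, we have $R(\pi)\le\delta^{N-1}(1-\delta)N$. Thus $\pi_N$ is maximin optimal among all feasible policies.*

*Proof.* Fix $\pi$, an integer $T\ge1$, and $\varepsilon\in(0,1)$. Let $p_n(x_1,\dots,x_n)$ be the probability that $\pi$ makes exactly $n$ explorations when the sequence of values begins with $x_1,\dots,x_n$. Along every sequence, $\sum_np_n\le1$. Let $q_n$ be the average of $p_n$ over the $n!$ permutations of its arguments.

*Choosing the support.* Color each set $\{x_1,\dots,x_n\}$ of $n$ positive integers by $\lfloor q_n(x_1,\dots,x_n)/\varepsilon\rfloor$. Applying Ramsey's theorem for $n=1,\dots,T$ in turn gives an infinite set $I$ of positive integers and constants $c_n\ge0$ such that

$$c_n\le q_n(x_1,\dots,x_n)\le c_n+\varepsilon\qquad\text{for } n\le T\text{ and distinct }x_1,\dots,x_n\in I. \tag{4}$$

Averaging the inequality $\sum_{n\le T}p_n\le1$ over all orderings of $T$ distinct elements of $I$ shows that $\sum_{n\le T}c_n\le1$.

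*Choosing the distribution.* Take a finite set $B\subset I$ so large that $T$ independent uniform draws from $B$ are distinct with probability at least $1-\varepsilon$, and let $b:=\max B$. For $x\in I$ with $x>b$, let $F$ put mass $\sigma:=x^{-1/2}$ on $x$ and spread the rest uniformly over $B$. By (1), $V^*_{F,\delta}\ge\delta\sigma x+\delta(1-\sigma)V^*_{F,\delta}$, so

$$V^*_{F,\delta}\ge\frac{\delta\sigma x}{1-\delta+\delta\sigma}. \tag{5}$$

*Bounding the reward.* Evaluate $p_n$ and $q_n$ at $(\tilde v_1,\dots,\tilde v_n)$, and let $K_n$ count how many of these values equal $x$. Then $M_n\le b+xK_n$. By exchangeability, $\mathbb E[p_nK_n]=\mathbb E[q_nK_n]=n\sigma r_n$, where $r_n:=\mathbb E[q_n\mid\tilde v_1=x]\le1$. Hence

$$V^\pi_{F,\delta}=\sum_{n\ge1}\delta^n\,\mathbb E[p_nM_n]\le b+\sigma x\sum_{n\ge1}n\delta^nr_n. \tag{6}$$

For $n\le T$, conditional on $\tilde v_1=x$, the first $n$ values contain a repetition with probability at most $T\sigma+\varepsilon$. So (4) gives $r_n\le c_n+2\varepsilon+T\sigma$.

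Now divide (6) by (5) and let $x\to\infty$ within $I$, so that $\sigma\to0$ and $\sigma x\to\infty$. With $a_n$ as in the proof of Theorem 1, we obtain

$$R(\pi)\le\sum_{n\le T}a_n(c_n+2\varepsilon)+\sum_{n>T}a_n\le a_N(1+2T\varepsilon)+\sum_{n>T}a_n.$$

The series $\sum_na_n$ converges. Letting $\varepsilon\to0$ and then $T\to\infty$ gives $R(\pi)\le a_N$. $\square$

As $\delta\to1$, we have $(1-\delta)N\to1$ and $\delta^{N-1}\to1/e$. Thus $1/e$ is the largest constant that can be guaranteed for all discount factors, even by dynamic and randomized policies.
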